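# On Phantom Convergence of Lookahead in Smooth Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Ha and Kim (2022) showed that Lookahead can stabilize and accelerate game dynamics near a stationary point, and asked whether these local results extend to global guarantees for GANs. We give counterexamples with simultaneous gradient descent as the base optimizer. For every learning rate $\eta$ and smoothness $L$ with $\eta L\le2$, we construct one strongly convex–strongly concave game in which gradient descent reaches the unique Nash equilibrium from almost every starting point. In the same game, Lookahead converges linearly, from an open set, to a point with nonzero gradient. This happens for every rate $\alpha\in(0,1)$ and every period $k\ge2$ with $2\sin(\pi/k)<\eta L$. For the remaining periods, no $L$-smooth game has such an attracting point. In a four-dimensional game built for given $k$ and $\alpha$, failure has probability arbitrarily close to one under wide Gaussian initialization. Finally, for $k\ge7$ and suitably chosen activations, discriminator weights and learning rates, Lookahead can converge to a non-stationary, constant generator at every width of a random-feature WGAN whose stationary points are all Nash equilibria.

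## 1 INTRODUCTION

Lookahead (Zhang et al., 2019) runs a base optimizer for $k$ steps and then moves a fraction $\alpha$ of the way to the result. It damps the rotations that hinder learning in games, and it improves GAN training (Chavdarova et al., 2021).

Ha and Kim (2022) explained this through the spectrum of the Jacobian at a stationary point. They also identified a risk: Lookahead may stabilize an undesirable stationary point. Their Corollary 9 excludes this risk in a WGAN model by using the fact that the model has no such points. They close by asking for global guarantees.

It is then natural to hope that Lookahead is harmless whenever the game has no bad stationary points and the base optimizer converges. We show that it is not. Lookahead cannot distinguish a stationary point from a point to which the base optimizer returns after $k$ steps, so it can also stabilize repelling cycles. Its iterates then converge while the gradient does not vanish. We call such a limit a *phantom*. Our contributions are as follows:

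- We construct one strongly convex–strongly concave game that gradient descent solves from almost every point, and in which Lookahead has attracting phantoms for every $(k,\alpha)$ not excluded by a classical bound on periods. We also show that, for given $(k,\alpha)$, one phantom can attract nearly all distant initializations.
- We construct phantoms in the WGAN model of Corollary 9, uniformly in the width. Hence that corollary cannot be extended from stationary points to all limits of Lookahead.

Table 1 lists the results. Appendices A and B collect notation and tools, and Appendix C contains the proofs.

**Table 1: Summary of the constructions.** The base optimizer is simultaneous gradient descent (GD). The first three rows take $\eta L\le2$, and $\mu$ is the strong convexity modulus.

| Game | Hyperparameters | GD | Lookahead | Result |
|---|---|---|---|---|
| One game, $\mu\le\eta L^2/8$ | All $\alpha$, all $k\ge2$ with $2\sin(\pi/k)<\eta L$ | Converges a.e. | Attracting phantoms | Corollary 4 |
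| One game, $\mu<\eta L^2/2$ | All $\alpha$, all large $k$ | Converges a.e. | Attracting phantoms | Corollary 4 |
| Four-dimensional | One such pair $(k,\alpha)$ | Converges a.e. | Fails with probability $\ge1-\delta$ from wide Gaussians | Theorem 5 |
| WGAN with designed activations | Given $\alpha$ and $k\ge7$ | Unstable cycle | Collapses from an open set | Theorem 7 |

## 2 PRELIMINARIES

### 2.1 Smooth Game Optimization

For a game with costs $f_1,\dots,f_n$, let $V=(\nabla_{x_1}f_1,\dots,\nabla_{x_n}f_n)$. The game is *$L$-smooth* if $V$ is $L$-Lipschitz, and $z$ is *stationary* if $V(z)=0$. Gradient descent and its Lookahead dynamics are

$$F(z)=z-\eta V(z),\qquad G(z)=(1-\alpha)z+\alpha F^k(z),$$

where $\eta>0$, $k\ge2$ and $\alpha\in(0,1)$.

A zero-sum game $\min_x\max_y f(x,y)$ has $V=(\nabla_xf,-\nabla_yf)$. For $\mu>0$, let $\mathcal F(\mu,L)$ be the class of $L$-smooth $C^\infty$ functions that are $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Such a game has exactly one stationary point, which is its Nash equilibrium.

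**Definition 1 (Phantom).** *A phantom is a fixed point $p$ of $G$ with $V(p)\ne0$. It is attracting if the spectral radius satisfies $\rho(\nabla G(p))<1$.*

Lookahead converges linearly to an attracting phantom from a neighborhood of it.

### 2.2 Related Work

Chavdarova et al. (2021) showed that Lookahead inherits local linear stability from its base, and Ha and Kim (2022) gave conditions under which it improves on the base. Pethick et al. (2023) obtained global guarantees, in particular for quasi-nonexpansive bases such as extragradient in monotone games. For a GD base, Sanyal et al. (2026) give a step-size condition for convergence in monotone games with normal Jacobians. Beyond that condition they exhibit an expansive bilinear instance, on which GD diverges too. Hsieh et al. (2021) showed that min-max methods can be attracted to cycles, and that ergodic averages can then settle at non-critical points. In these negative examples the base method already fails. To our knowledge, ours are the first convex–concave games in which Lookahead destroys almost-everywhere convergence.

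The underlying mechanism has precedents elsewhere. Maps of the form $z+\alpha(F^k(z)-z)$ are used to locate and control unstable cycles of chaotic systems (Schmelcher and Diakonos, 1997; Ushio and Yamamoto, 1999). Lookahead over GD is also an explicit Runge–Kutta method, and such methods can have spurious fixed points (Hairer et al., 1990). The bound $2\sin(\pi/k)$ is the discrete form, due to Busenberg et al. (1989), of the period bound of Yorke (1969). Goujaud et al. (2023) used cycles on roots of unity to prove non-acceleration of the heavy-ball method. Our contribution is to create attracting phantoms right down to the period bound, while keeping the zero-sum structure, strong convexity and convergence of the base.

## 3 THE PHANTOM EFFECT

Since $G(p)=p$ is equivalent to $F^k(p)=p$, phantoms are points on nontrivial cycles of GD. Quadratic games show where to look for them. We identify $(x,y)\in\mathbb R^2$ with $z=x+iy$.

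**Example 1 (Resonance).** For $\lambda\in\mathbb C$, the zero-sum game

$$Q_\lambda(z)=\frac{1}{2\eta}\Re\big((1-\lambda)z^2\big)$$

has $F(z)=\lambda z$. If $\lambda=e^{2\pi i/k}$, then every nonzero point is a phantom, and $\eta L=2\sin(\pi/k)$.

This example alone is little cause for concern. Its phantoms do not attract, a slight change of $\eta$ removes them, and GD fails as well. It does locate the threshold. The strict inequality below is the classical period bound, and we add the boundary cases.

**Proposition 1 (Safe regimes).** *An $L$-smooth game has no phantom if $\eta L<2\sin(\pi/k)$, and no attracting phantom if equality holds. A game in $\mathcal F(\mu,L)$ has no attracting phantom for any $k$ if $\mu\ge\eta L^2/2$.*

Our main tool removes all three weaknesses of Example 1 with an arbitrarily small change of the Hessian.

**Lemma 2 (A trap that GD passes through).** *Let $\omega\neq1$ satisfy $\omega^k=1$, and let $\alpha\in(0,1)$ and $\eta,\epsilon_0>0$. There are $\lambda\in\mathbb C$ with $|\lambda|<1$ and a zero-sum game $f\in C^\infty(\mathbb R^2)$ such that:*

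1. *$f-Q_\lambda$ has compact support in $\{1/2<|z|<2\}$, $F$ is a diffeomorphism, and $\|\nabla F-\omega\|\le\epsilon_0$ everywhere.*
2. *$F^t(z)\to0$ for almost every $z$.*
3. *There is a phantom $p$ with $|p|=1$ at which $\nabla F^k(p)$ is multiplication by a complex number $\Lambda$ satisfying $|\Lambda|>1>|1-\alpha+\alpha\Lambda|$.*

The proof places a source in a slow inward flow, so that almost every orbit is deflected around it. It then twists the source. The twist is invisible to the stability of GD, but Lookahead converts it into contraction.

Traps for different hyperparameters can be placed at different scales of one game. Call $k$ *resonant* for $(\eta,\mu,L)$ if some $k$-th root of unity $\omega$ satisfies

$$2\eta\mu<|1-\omega|^2<\eta^2L^2.\tag{1}$$

**Theorem 3 (One game for all resonant periods).** *Fix $\eta,\mu,L>0$ for which some period is resonant. There is a game $f\in\mathcal F(\mu,L)$ on $\mathbb R\times\mathbb R$ such that:*

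1. *GD converges to the Nash equilibrium from almost every starting point.*
2. *For every resonant $k$ and every $\alpha\in(0,1)$, Lookahead has infinitely many attracting phantoms, and their gradient norms are unbounded.*

Both conditions of Proposition 1 are therefore exact.

**Corollary 4 (Exact thresholds).** *Let $\eta L\le2$.*

- *If $\mu\le\eta L^2/8$, then for every $k\ge2$ and every $\alpha$, the game of Theorem 3 has an attracting phantom if and only if $\eta L>2\sin(\pi/k)$.*
- *If $\mu<\eta L^2/2$, the game of Theorem 3 has attracting phantoms for all sufficiently large $k$ and every $\alpha$.*

For large $k$, the first threshold is $k\eta L\approx2\pi$. By the implicit function theorem, each attracting phantom survives small changes of $\eta$ and $C^2$-small changes of $f$. It also survives further outer layers of Lookahead, since these preserve spectral radius below one.

## 4 THE COST OF PHANTOMS

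The basins constructed in Theorem 3 may be small. With one more coordinate per player, a phantom can dominate the global behavior.

**Theorem 5 (Large basin).** *Let $k$ be resonant for $(\eta,\mu,L)$, and let $\alpha,\delta\in(0,1)$. There are a game $f\in\mathcal F(\mu,L)$ on $\mathbb R^2\times\mathbb R^2$, with its equilibrium at the origin, and an attracting phantom $p^*$ such that:*

1. *GD converges to the origin from almost every starting point.*
2. *For all sufficiently large $s$, Lookahead initialized from $\mathcal N(0,s^2I)$ converges to $p^*$ with probability at least $1-\delta$.*

One cannot take $\delta=0$ when the equilibrium is linearly stable for GD, because it then keeps an open basin under Lookahead.

Staying below the first threshold avoids attracting phantoms, but it limits both stabilization and speed.

**Proposition 6 (Price of safety).** *Suppose $\eta L\le2\sin(\pi/k)$, and let $\nu\ne0$ be an eigenvalue of $\nabla V$ at a stationary point. For every $\alpha$, the following hold at that point:*

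- *If $\Re(1/\nu)\le-\pi/L$, then $\rho(\nabla G)\ge1$.*
- *If $\nu$ is purely imaginary, then $\rho(\nabla G)^2\ge1-\pi^2|\nu|^2/L^2$.*

Thus, on a bilinear game with conditioning $\kappa$, safe hyperparameters need $\Omega(\kappa^2)$ Lookahead iterations to halve the worst-case error as $\kappa\to\infty$.

A partial remedy is to alternate the periods $k$ and $k+1$. Any limit then satisfies $F^k(z)=z=F^{k+1}(z)$ and is stationary. This excludes false convergence, although it does not prove convergence.

## 5 PHANTOMS IN GANS

Corollary 9 of Ha and Kim (2022) concerns the random-feature WGAN of No et al. (2021). We take scalar data $X$ and one discriminator unit, which meets its small-discriminator condition. The generator is

$$g_\theta=\sum_{i=1}^N\theta_i\phi_i,\qquad \phi_i(z)=\sigma_g(\kappa_i^\top z+\kappa_i'),$$

where $\kappa_1=0$, so that $\phi_1$ is constant. The game is

$$\min_\theta\max_v\ v\,r(\theta)-\tfrac12v^2,\qquad r(\theta)=\mathbb E\,\sigma(aX+b)-\mathbb E\,\sigma\big(ag_\theta(Z)+b\big).\tag{2}$$

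The model makes the following assumptions.

- The latent variable $Z$ has a positive Lipschitz density.
- The activation $\sigma_g$ is bounded and continuous, with $\sigma_g(-\infty)<\sigma_g(+\infty)$.
- The activation $\sigma$ has $\sigma'>0$, and $\sigma,\sigma',\sigma''$ are bounded.
- The weights $(a,b)$ and $(\kappa_i,\kappa_i')_{i\ge2}$ are drawn from densities and then frozen.

We use learning rate $\eta$ for $v$ and $\eta/N$ for $\theta$. This is GD with one learning rate after normalizing the features by $N^{-1/2}$.

**Theorem 7 (Mode collapse at every width).** *Let $k\ge7$, $\alpha\in(0,1)$ and $\eta=4\sin^2(\pi/k)$. There are a $C^\infty$ activation $\sigma$ as above and $\delta>0$ with the following property. For every data distribution there is a nonempty open set $U\subset\mathbb R^2$ such that, for all $(a,b)\in U$, every $\sigma_g$ with values in $[1-\delta,1+\delta]$, every width $N\ge1$ and every draw of the generator features:*

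1. *Every stationary point of (2) is a Nash equilibrium with $r(\theta)=0$.*
2. *From a nonempty open set of initial parameters, Lookahead converges linearly to a phantom at which $g_\theta$ is constant and $|r(\theta)|\ge1/2$.*
3. *The GD cycle through this phantom is unstable: $\rho(\nabla F^k)>1$.*

The event $(a,b)\in U$ has probability one under a density supported in $U$, and positive probability under Gaussian weights. Since $\sigma$, $\delta$ and $U$ do not depend on $N$, widening the generator does not remove the failure.

The activations here are designed. We make no claim for standard ones such as $\tanh$, and we do not claim that GD converges globally in this model.

## 6 CONCLUSION

Lookahead stabilizes cycles as well as equilibria. Over simultaneous GD, neither strong convexity–concavity nor almost-everywhere convergence of the base prevents convergence to a non-stationary point. In the worst case, attracting phantoms appear exactly when $\eta L>2\sin(\pi/k)$. A global guarantee for GANs must therefore control the cycles of the base optimizer in addition to its stationary points. How often phantoms occur with standard activations and stochastic gradients remains open.

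# Supplementary Material

## A NOTATION

A complex number also denotes the real $2\times2$ matrix of multiplication by it. For a real function $\psi$ on the plane, set $\bar\nabla\psi=\psi_x-i\psi_y$. A planar zero-sum game has $V=\bar\nabla f$, and $\bar\nabla\Re\Phi=\Phi'$ for holomorphic $\Phi$. Hence the game $Q_\lambda-\psi/\eta$ has

$$F(z)=\lambda z+\bar\nabla\psi(z).\tag{3}$$

Let $\mathcal Z$ be the space of real matrices $K=\begin{pmatrix}a&b\\-b&c\end{pmatrix}$. It contains the complex numbers, the diagonal matrices and the Jacobians of all maps (3). The quadratic form $q_K(h)=\frac12(ah_1^2+2bh_1h_2-ch_2^2)$ satisfies $\bar\nabla q_K(h)=Kh$.

Call $I-\eta K$ *admissible* if it is invertible, $a,c>\mu$ and $\|K\|<L$. This is an open condition in $\mathcal Z$. If $\nabla F$ is admissible everywhere, then $f\in\mathcal F(\mu,L)$. For $|\omega|=1$ we have $|1-\omega|^2=2(1-\Re\omega)$, so (1) says exactly that $\omega$ is admissible.

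## B USEFUL FACTS

Preimages of null sets under a local diffeomorphism are null. We also use two elementary lemmas.

**Lemma B.1.** *If $W$ is $\ell$-Lipschitz and $\|W(z)-W(z')\|=\ell\|z-z'\|$, then $W$ is affine on the segment $[z,z']$.*

*Proof.* The image of $(1-s)z+sz'$ lies within $s\ell\|z-z'\|$ of $W(z)$ and within $(1-s)\ell\|z-z'\|$ of $W(z')$. These two Euclidean balls meet only at $(1-s)W(z)+sW(z')$. ∎

**Lemma B.2 (Logarithmic interpolation).** *Let $K:\mathbb R\to\mathcal Z$ be smooth, and constant on each of $(-\infty,0]$ and $[1,\infty)$. Put $s(h)=2+n^{-1}\log|h|$ and $\varphi(h)=q_{K(s(h))}(h)$. Then $\varphi$ is smooth, equals $q_{K(0)}$ for $|h|\le e^{-2n}$, and equals $q_{K(1)}$ for $|h|\ge e^{-n}$. Uniformly in $h$, as $n\to\infty$,*

$$\bar\nabla\varphi(h)=K(s(h))h+O(|h|/n),\qquad \nabla(\bar\nabla\varphi)(h)=K(s(h))+O(1/n).$$

*Proof.* Apply the product rule, using $\|\nabla s\|=1/(n|h|)$, $\|\nabla^2s\|=1/(n|h|^2)$ and the boundedness of $K'$ and $K''$. ∎

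The rescaling $\varphi\mapsto R^2\varphi(\cdot/R)$ moves the transition to any scale and preserves these bounds.

## C OMITTED PROOFS

### C.1 Proof of Proposition 1

Let $z_t=F^t(p)$ be the cycle through a phantom, with indices modulo $k$. Set $d_t=z_{t+1}-z_t=-\eta V(z_t)$. Then $\sum_td_t=0$ and $d_0\ne0$.

On sequences of mean zero, the cyclic difference operator is normal with eigenvalues $e^{2\pi ij/k}-1$ for $1\le j<k$. Therefore

$$4\sin^2(\pi/k)\sum_t\|d_t\|^2\le\sum_t\|d_{t+1}-d_t\|^2\le\eta^2L^2\sum_t\|d_t\|^2.$$

This gives $\eta L\ge2\sin(\pi/k)$.

In the case of equality, the Lipschitz bound is tight on every edge $[z_t,z_{t+1}]$. By Lemma B.1, $F$ maps each edge affinely onto the next. All points of these edges are then fixed by $G$, so $p$ is not an isolated fixed point and is not attracting.

Finally, let $f\in\mathcal F(\mu,L)$. Then

$$\|F(z)-F(z')\|^2\le(1-2\eta\mu+\eta^2L^2)\|z-z'\|^2.$$

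If $\mu\ge\eta L^2/2$, the map $F^k$ is 1-Lipschitz. By Lemma B.1, it fixes the whole segment from any phantom to the equilibrium. ∎

### C.2 Proof of Lemma 2

**The return map.** Let $m\ge2$ be the order of $\omega$, so that $m$ divides $k$. For small $\epsilon>0$, put $\varrho=(1+\epsilon)^{-1/m}$ and $\lambda=\varrho\omega$.

Rotate coordinates by $z=e^{i\beta}\zeta$, where $e^{-2i\beta}=\omega$, and take $\psi(z)=\varrho\varphi(\zeta)$ in (3). In the coordinate $\zeta=u+iv$, GD becomes

$$\zeta\mapsto\varrho\omega P(\zeta),\qquad P=\mathrm{id}+\bar\nabla\varphi.$$

We will choose $\varphi$ with $\|\nabla^2\varphi\|=O(\epsilon)$ and with compact support in $S\cap\{1/2<|\zeta|<2\}$, where $S=\{\zeta\neq0:|\arg\zeta|<\pi/m\}$. For small $\epsilon$, $P$ is then a diffeomorphism and statement 1 holds.

Since $P$ is the identity outside $S$, it preserves $S$. Hence GD cyclically permutes the disjoint sectors $\omega^jS$, which cover the plane up to a null set. Its $m$-step return map on $S$ is

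$$T=\frac{\mathrm{id}+\bar\nabla\varphi}{1+\epsilon}.$$

**A source that deflects the flow.** Fix two smooth functions:

- $A$ is positive on $(3/4,3/2)$ and zero elsewhere, with $A'(1)=1$ and $A''(1)=2$.
- $B(s)=\exp(-s^2/(1-s^2))$ for $|s|<1$, and $B(s)=0$ otherwise.

Let $[u_-,u_+]\subset(3/4,3/2)$ be the smallest interval containing $\{A'\ge1/2\}$. Choose $s_0\in(0,1)$ with $B(s_0)\max A'\le1/2$.

The function $A$ has a positive lower bound on $[u_-,u_+]$, and so does $-B'(s)/s$ on $0<|s|\le s_0$. We can therefore fix $d>0$ so small that $[3/4,3/2]\times[-d,d]$ lies in the required region and

$$-A(u)\,\frac{B'(s)}{s\,d^2}\ge2\qquad\text{for }u\in[u_-,u_+],\ 0<|s|\le s_0.\tag{4}$$

These choices do not depend on $\epsilon$. The function $\varphi_0=\epsilon A(u)B(v/d)$ gives the return map $T_0(u,v)=(u^+,v^+)$, where

$$u^+=\frac{u+\epsilon A'(u)B(v/d)}{1+\epsilon},\qquad v^+=\frac{v-\epsilon A(u)B'(v/d)/d}{1+\epsilon}.$$

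For small $\epsilon$, $u^+$ is strictly increasing in $u$, and $v^+$ is odd and strictly increasing in $v$.

Let $\mathcal R=[u_-,u_+]\times[-ds_0,ds_0]$. Outside the interior of $\mathcal R$ we have $A'B\le1/2$. Moreover, $A'B=0$ unless $u>3/4$. Together with (4), this gives, for $u>0$,

$$u^+\le\frac{1+2\epsilon/3}{1+\epsilon}\,u\quad\text{outside }\operatorname{int}\mathcal R,\qquad |v^+|\ge\frac{1+2\epsilon}{1+\epsilon}\,|v|\quad\text{on }\mathcal R.\tag{5}$$

We claim that every $T_0$-orbit in $S$ starting with $v\ne0$ tends to zero. Along such an orbit, $u>0$ and $v\ne0$. By (5) it enters $\{u\le u_+\}$, and by monotonicity in $u$ it stays there.

Suppose that $u$ then remains in $[u_-,u_+]$ forever. By (5), $|v|$ eventually exceeds $ds_0$, and by monotonicity in $v$ it stays above $ds_0$. From then on $u$ decreases geometrically, which is a contradiction.

So the orbit enters $\{u<u_-\}$, where $u$ keeps decreasing geometrically. Once $u<3/4$, the map is $\zeta\mapsto\zeta/(1+\epsilon)$. This proves the claim.

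The point $p=(1,0)$ is fixed by $T_0$. Its Jacobian $D_0=\nabla T_0(p)=I+O(\epsilon)$ is diagonal, with both entries at least $(1+2\epsilon)/(1+\epsilon)>1$.

**Twisting the source.** Choose $\xi_0$ with $|\xi_0|=1$, $|\xi_0-1|<\epsilon$ and $\xi_0^{k/m}\ne1$. Strict convexity of the disk gives $|1-\alpha+\alpha\xi_0^{k/m}|<1$. Increasing the modulus slightly gives $\xi$ with

$$|\xi-1|<\epsilon,\qquad |\xi|>1,\qquad|1-\alpha+\alpha\xi^{k/m}|<1.$$

Join $\xi$ to $|\xi|I$ by a short circular arc, and $|\xi|I$ to $D_0$ by a segment. Parametrize this path smoothly as $D(s)\in\mathcal Z$, with $D(s)=\xi$ for $s\le0$ and $D(s)=D_0$ for $s\ge1$. Along the path, $D(s)=I+O(\epsilon)$, and all singular values are at least $1+2c$ for some $c>0$.

Apply Lemma B.2 to $K(s)=(1+\epsilon)(D(s)-D_0)$. Center the resulting function at $p$ and add it to $\varphi_0$ to obtain $\varphi$. The change is supported in the closed disk $\Delta$ of radius $e^{-n}$ about $p$, and there

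$$T(p+h)=p+D(s(h))h+O(|h|/n)+O(|h|^2).$$

For large $n$, the function $\varphi$ has the required support and Hessian bound, and $|T(\zeta)-p|\ge(1+c)|\zeta-p|$ on $\Delta$. Also $\nabla T(p)=\xi$. The point $p$ is non-stationary because GD moves it to another sector. This proves statement 3 with $\Lambda=\xi^{k/m}$.

**Convergence of GD.** Every orbit starting in $\Delta\setminus\{p\}$ leaves $\Delta$. The curve $T(\partial\Delta)$ misses $\Delta$ and $T(p)=p$, so $\Delta\subset T(\Delta)$ by connectedness. By injectivity, no orbit enters $\Delta$ from outside.

Thus every orbit in $S$ other than $p$ eventually follows $T_0$ forever. It tends to zero unless it meets the line $\{v=0\}$. The union of the iterated preimages of this line is null, which proves statement 2. ∎

### C.3 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Enumerate all pairs $(k_i,\alpha_i)$ with $k_i$ resonant and $\alpha_i\in\{1-1/j:j\ge2\}$. For each pair choose a root $\omega_i$ satisfying (1). Lemma 2, with $\epsilon_0$ small enough, gives $f_i$, $F_i$ and $\lambda_i$ such that all Jacobians of $F_i$ are admissible.

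Every $\lambda_i$ belongs to

$$\mathcal D=\{\lambda:0<|\lambda|<1,\ \Re\lambda<1-\eta\mu,\ |1-\lambda|<\eta L\}.$$

This is an open convex planar set with at most one point removed, so it is path connected.

We choose radii $1=R_1<R_2<\cdots$ tending to infinity, and define $f$ as follows.

- On the annulus $\mathcal A_i=\{R_i/2\le|z|\le2R_i\}$, set $f(z)=R_i^2f_i(z/R_i)$.
- On the disk inside $\mathcal A_1$, set $f=Q_{\lambda_1}$.
- In the gap between $\mathcal A_i$ and $\mathcal A_{i+1}$, interpolate from $Q_{\lambda_i}$ to $Q_{\lambda_{i+1}}$. Use Lemma B.2, rescaled, with $K(s)=(1-\lambda(s))/\eta$ for a smooth path $\lambda(s)$ in $\mathcal D$.

In each gap, take $n$ so large that the Jacobians are admissible and $|F(z)|\le c_i|z|$ for some $c_i<1$. Then take $R_{i+1}$ large enough for the transition to fit inside the gap. The pieces agree near their common boundaries. Hence $f\in\mathcal F(\mu,L)$, its equilibrium is the origin, and $F$ is a local diffeomorphism.

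Each $F_i$ is injective and equals $\lambda_iz$ for $|z|\ge2$, so it maps the disk of radius 2 into itself. Consequently, no orbit of $F$ moves from one of the regions above to a region farther out. An orbit spends finite time in each gap, and it tends to zero once it reaches the central disk.

An orbit that does not tend to zero must therefore end up in some $\mathcal A_i$ forever. Its tail is then a rescaled orbit in the exceptional null set of $F_i$. Taking preimages and a countable union proves statement 1.

For statement 2, fix a resonant $k$ and a rate $\alpha$. Infinitely many $i$ have $k_i=k$ and $\alpha_i\ge\alpha$. For each of them, the cycle of Lemma 2 has modulus $1+O(\epsilon)$ throughout, so its rescaled copy lies in the interior of $\mathcal A_i$. Its multiplier $\Lambda_i$ satisfies

$$|1-\alpha+\alpha\Lambda_i|\le1-\frac{\alpha}{\alpha_i}+\frac{\alpha}{\alpha_i}\,|1-\alpha_i+\alpha_i\Lambda_i|<1.$$

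This gives an attracting phantom of modulus $R_i$. By strong monotonicity, its gradient norm is at least $\mu R_i$. ∎

*Proof of Corollary 4.* Write $\eta L=2\sin(\bar\vartheta/2)$ with $\bar\vartheta\in(0,\pi]$. If $\eta L>2\sin(\pi/k)$, then $2\pi/k<\bar\vartheta$. The largest multiple $\vartheta$ of $2\pi/k$ below $\bar\vartheta$ is then at least $\bar\vartheta/2$, so

$$\eta L>|1-e^{i\vartheta}|\ge2\sin(\bar\vartheta/4)>\eta L/2.$$

If $\mu\le\eta L^2/8$, this implies (1). The converse is Proposition 1.

If $\mu<\eta L^2/2$, then (1) holds on a nonempty open arc of the unit circle. That arc contains a $k$-th root of unity for every large $k$. ∎

### C.4 Proof of Theorem 5

We use two complex coordinates $(z,w)$. The first player controls their real parts and the second their imaginary parts. The coordinate $w$ acts as a clock: while it is large, $z$ is steered toward the phantom.

Fix a root $\omega$ satisfying (1). Choose $\epsilon_0$ so small that the uniform bound $\|\nabla F-\omega\oplus\omega\|\le3\epsilon_0$ implies both that $f\in\mathcal F(\mu,L)$ and that $\nabla F$ is invertible. Let $f_1$, $\lambda$ and $p$ be given by Lemma 2.

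**The steering game.** Let $\chi_0$ be a smooth compactly supported function equal to 1 on $[0,1]$. Define

$$f_0(z)=Q_\lambda(z)-\eta^{-1}\chi_0(|z|/R_0)\,\Re\big((1-\lambda)pz\big).$$

For large $R_0$, its GD map fixes $p$ and has Jacobian $\lambda+O(1/R_0)$. We take $R_0$ so large that this map is a contraction with Jacobian within $2\epsilon_0$ of $\omega$. Its Lookahead map is then a contraction toward $p$ with some factor $c\in(0,1)$. Note that $f_0-f_1$ has compact support.

**The clock.** Choose $\xi_0$ on the unit circle with $\xi_0^k\neq1$, so close to $\omega$ that $|\xi_0-\omega|<\epsilon_0$ and $c<|1-\alpha+\alpha\xi_0^k|<1$. Put $\xi=\tau\xi_0$ and $\nu=|1-\alpha+\alpha\xi^k|$. For $\tau<1$ close enough to 1, we have $|\xi-\omega|<\epsilon_0$, $c<\nu<1$, and

$$(k+1)\log(1/\tau)\Big(1+\frac1{\log(1/\nu)}\Big)\le\frac\delta2.\tag{6}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,\tau]$ and one on $[1,\infty)$. Set

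$$f(z,w)=f_1(z)+\chi(|w|/R)\big(f_0(z)-f_1(z)\big)+Q_\xi(w).$$

All terms containing derivatives of $\chi$ are uniformly $O(1/R)$. So for large $R$, the Jacobian of $F$ is within $3\epsilon_0$ of $\omega\oplus\omega$.

**Gradient descent.** We have $w^+=\xi w+O(1/R)$, and the error vanishes unless $|w|\ge\tau R$. For large $R$, it follows that $|w^+|\le\frac{1+\tau}2|w|$. After finitely many steps $|w|<\tau R$, and from then on $z$ follows GD for $f_1$. Since $F$ is a local diffeomorphism, Lemma 2 gives statement 1.

**Lookahead.** Call $w_0$ *good* if no term of the sequence $\nu^j|w_0|$, $j\ge0$, lies in $[\tau R,\tau^{-k}R]$.

Under the Gaussian initialization, the density of $\log|w_0|$ is a translate of $e^{2t}\exp(-e^{2t}/2)$. This density is unimodal and bounded by 1. Its sum over any arithmetic progression of spacing $\ell$ is therefore at most $1+1/\ell$. By (6), $w_0$ is good with probability at least $1-\delta/2$, for every $s$.

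For good $w_0$, induction shows that the Lookahead iterates satisfy $|w_j|=\nu^j|w_0|$, and that each inner loop lies entirely in $\{|w|>R\}$ or entirely in $\{|w|<\tau R\}$. Let $J$ be the first index with $|w_J|<\tau R$. Until then $z$ follows Lookahead for $f_0$, so

$$|z_J-p|\le c^J|z_0-p|\le(R/|w_0|)^{\beta}\,|z_0-p|,\qquad\beta=\frac{\log c}{\log\nu}>1.$$

The right side tends to zero in probability as $s\to\infty$. So for all large $s$, with probability at least $1-\delta$, $w_0$ is good and $z_J$ lies in the Lookahead basin of $p$ for $f_1$. The iterates then converge to the attracting phantom $p^*=(p,0)$. ∎

### C.5 Proof of Proposition 6

The hypothesis gives $k\eta L\le2\pi$. Put $\lambda=1-\eta\nu$.

In the first case,

$$\frac{|\lambda|^2-1}{|\lambda-1|^2}=1-\frac2\eta\Re\frac1\nu\ge k.$$

The Cauchy–Schwarz inequality then gives

$$|\lambda^k-1|^2\le k|\lambda-1|^2\sum_{j<k}|\lambda|^{2j}\le|\lambda|^{2k}-1.$$

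Expanding the left side yields $\Re\lambda^k\ge1$. Hence $|1-\alpha+\alpha\lambda^k|\ge1$.

In the second case, $\lambda^k=Re^{i\vartheta}$ with $R\ge1$ and $|\vartheta|\le k\eta|\nu|\le2\pi|\nu|/L$. Since $4\alpha(1-\alpha)R\le(1-\alpha+\alpha R)^2$,

$$|1-\alpha+\alpha\lambda^k|^2=(1-\alpha+\alpha R)^2-4\alpha(1-\alpha)R\sin^2\tfrac\vartheta2\ \ge\ \cos^2\tfrac\vartheta2\ \ge\ 1-\frac{\pi^2|\nu|^2}{L^2}.\qquad∎$$

### C.6 Proof of Theorem 7

We will have $a>0$ and $\phi_1>0$. At a stationary point, the derivative in $\theta_1$ gives $va\phi_1\mathbb E\sigma'(ag_\theta(Z)+b)=0$, so $v=0$. The derivative in $v$ then gives $r(\theta)=0$. Neither player can improve at such a point, which proves statement 1.

For the other statements, we construct a cycle of the planar map

$$\Phi_{\gamma,d}(u,v)=\big(u+\gamma\sigma'(u)v,\ (1-\eta)v+\eta(d-\sigma(u))\big)\tag{7}$$

and lift it to every width.

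**The planar cycle.** Put $\vartheta=2\pi/k$. Then $\eta=2-2\cos\vartheta$, and $\eta<1$ because $k\ge7$. With indices modulo $k$, define

$$u_t=\cos\big((t+\tfrac14)\vartheta\big),\qquad v_t=u_{t+1}-u_t.$$

The $u_t$ are distinct, and $v_{t+1}=(1-\eta)v_t-\eta u_t$.

Let $\epsilon>0$ and $q<0$ be parameters. On short disjoint open intervals $I_t\ni u_t$, set

$$\sigma(u)=u_t+(1+\epsilon)(u-u_t)+\tfrac12c_t(u-u_t)^2,$$

where $c_0=(1+\epsilon)q/v_0$ and $c_t=0$ for $t\ne0$. If the intervals are short enough, these pieces are increasing and their ranges are correctly ordered. They therefore extend to a smooth $\sigma$ with $\sigma'>0$ and $\sigma,\sigma',\sigma''$ bounded.

For $\gamma_*=1/(1+\epsilon)$, the points $(u_t,v_t)$ form a cycle of $\Phi_{\gamma_*,0}$. The Jacobian of the $k$-th iterate at $(u_0,v_0)$ is

$$M=E^{k-1}(E+q\,e_1e_1^\top),\qquad E=\begin{pmatrix}1&1\\-\eta(1+\epsilon)&1-\eta\end{pmatrix}.$$

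**The multipliers.** We have $\det M=(1+\eta\epsilon)^{k-1}\big(1+\eta\epsilon+q(1-\eta)\big)$. First choose $q$ so that $\det M=1$. Then $q=-k\eta\epsilon/(1-\eta)+O(\epsilon^2)$, and $q<0$.

The eigenvalues of $E$ are $\lambda=\cos\vartheta+i\sqrt{\sin^2\vartheta+\eta\epsilon}$ and its conjugate. Thus

$$\lambda^k=1+\tfrac12k\eta\epsilon(1+i\cot\vartheta)+O(\epsilon^2),\qquad E^k=\Re(\lambda^k)I+\frac{\Im(\lambda^k)}{\Im\lambda}(E-\cos\vartheta\,I).$$

Using $\sin^2\vartheta=\eta(4-\eta)/4$, we obtain

$$E^k=I+\frac{k\epsilon}{4-\eta}\begin{pmatrix}\eta(3-\eta)&2-\eta\\-\eta(2-\eta)&\eta\end{pmatrix}+O(\epsilon^2).$$

Also $E^{k-1}e_1=(1-\eta,\eta)^\top+O(\epsilon)$. Hence

$$M-I=\frac{k\epsilon}{4-\eta}\begin{pmatrix}-\eta&2-\eta\\-\frac{\eta(2+\eta)}{1-\eta}&\eta\end{pmatrix}+O(\epsilon^2),\qquad \det(M-I)=\frac{k^2\eta\,\epsilon^2}{(4-\eta)(1-\eta)}+O(\epsilon^3).$$

For small $\epsilon$, it follows that $\operatorname{tr}M=2-\det(M-I)\in(0,2)$. So the eigenvalues $\Lambda,\bar\Lambda$ of $M$ are non-real and lie on the unit circle, and $|1-\alpha+\alpha\Lambda|<1$.

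Fix such an $\epsilon$, and increase $q$ slightly while keeping it negative. This makes $\det M>1$, and by continuity

$$\Lambda\notin\mathbb R,\qquad|\Lambda|>1>|1-\alpha+\alpha\Lambda|,\qquad c_0v_0<0.\tag{8}$$

The activation $\sigma$ is now fixed.

Since 1 is not an eigenvalue of $M$, the cycle persists for all $(\gamma,d)$ in a compact neighborhood $\mathcal W$ of $(\gamma_*,0)$. We keep the names $u_t,v_t,M$ for the perturbed objects. Shrink $\mathcal W$ so that, throughout $\mathcal W$, (8) holds, $u_t\in I_t$, and $|d-\sigma(u_0)|\ge1/2$. The last condition is possible because the unperturbed value is $\cos(\pi/(2k))>1/2$.

**The parameters.** Put $\tilde\phi=N^{-1/2}(\phi_1,\dots,\phi_N)$ and $y=a\sqrt N\theta$, so that $ag_\theta=y^\top\tilde\phi$. Let $m$ and $C$ be the mean and covariance of $\tilde\phi(Z)$. Since each $\phi_i$ takes values in $[1-\delta,1+\delta]$,

$$\|m\|=1+O(\delta),\qquad \sup_z|m^\top\tilde\phi(z)-1|=O(\delta),\qquad\|C\|\le\operatorname{tr}C\le\delta^2.$$

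From here on, all implicit constants are independent of $N$, the features and the data.

Set $\gamma=\eta a^2\|m\|^2$, $d=\mathbb E\sigma(aX+b)$ and $a_*=\sqrt{\gamma_*/\eta}$. The function $\sigma$ is bounded, increasing and takes both signs. So $d$ is continuous in $(a,b)$ and vanishes at some $(a_*,b_*)$. For small $\delta$ and a small neighborhood $U$ of $(a_*,b_*)$, we have $(\gamma,d)\in\mathcal W$.

**Lifting the cycle.** Write $u=m^\top y+b$. Whenever $y^\top\tilde\phi(z)+b\in I_t$ for all $z$, the quadratic form of $\sigma$ on $I_t$ gives

$$\mathbb E\sigma(y^\top\tilde\phi+b)=\sigma(u)+\tfrac12c_t\,y^\top Cy.$$

In the interior of this region, one GD step is exactly

$$y^+=y+\eta a^2v\big(\sigma'(u)m+c_tCy\big),\qquad v^+=(1-\eta)v+\eta\big(d-\sigma(u)-\tfrac12c_t\,y^\top Cy\big).\tag{9}$$

Choose $y_0$ supported on the constant feature, with $m^\top y_0+b=u_0$. Then $Cy_0=0$. Set

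$$y_t=y_0+(u_t-u_0)\,m/\|m\|^2.$$

Uniformly in $z$, we have $y_t^\top\tilde\phi(z)+b=u_t+O(\delta)$. So for small $\delta$, (9) holds in a neighborhood of $(y_t,v_t)$. Moreover $c_tCy_t=0$ for every $t$. Thus (9) reduces to (7) at these points, and they form a cycle of GD. At $(y_0,v_0)$ the generator is constant and $|r|=|d-\sigma(u_0)|\ge1/2$. By statement 1, this point is not stationary.

**Stability at every width.** Directions $y$ with $y^\top\tilde\phi\equiv0$ do not affect the loss and are never updated. We may therefore restrict to their orthogonal complement. There, $C$ is positive definite on $\mathcal Q=m^\perp$, because a generator with zero mean and zero variance is zero.

Let $\mathcal P$ be the plane spanned by $m$ and the $v$-axis, with coordinates $(u,v)$. Extend $C$ by zero in the $v$ direction. By (9), the Jacobian of each step on $\mathcal P\oplus\mathcal Q$ is the direct sum of the Jacobian of (7) and the identity. The only exception is step 0, which has the extra term $-\beta C$ with $\beta=-\eta a^2v_0c_0>0$. Therefore

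$$\nabla F^k=(M\oplus I)-\beta(M'\oplus I)C,\tag{10}$$

where $M'$ is the product of the last $k-1$ planar Jacobians.

The matrix $M\oplus I$ is diagonalizable with uniformly bounded condition number, and the perturbation in (10) is $O(\delta^2)$. By the Bauer–Fike theorem, every eigenvalue of (10) is within $O(\delta^2)$ of $\Lambda$, $\bar\Lambda$ or 1. Scaling the perturbation continuously from zero shows that one eigenvalue lies near each of $\Lambda$ and $\bar\Lambda$. For small $\delta$, these two eigenvalues satisfy the modulus inequalities in (8). This proves statement 3.

Now let $\ell$ be an eigenvalue near 1, with eigenvector $h_{\mathcal P}+h_{\mathcal Q}$. The matrix $M-\ell I$ has a uniformly bounded inverse, so the $\mathcal P$-component of the eigenvalue equation gives $\|h_{\mathcal P}\|=O(\|Ch_{\mathcal Q}\|)$. In particular $h_{\mathcal Q}\ne0$, and we normalize $\|h_{\mathcal Q}\|=1$.

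Put $s=h_{\mathcal Q}^*Ch_{\mathcal Q}\in(0,\delta^2]$. Since $C$ is positive semidefinite, $\|Ch_{\mathcal Q}\|^2\le\delta^2s$. Taking the inner product of the eigenvalue equation with $h_{\mathcal Q}$ gives

$$1-\ell=\beta\big(s+h_{\mathcal Q}^*Ch_{\mathcal P}\big)=\beta s\big(1+O(\delta^2)\big).$$

For small $\delta$, this implies $|\ell|<1$, and hence $|1-\alpha+\alpha\ell|<1$.

All eigenvalues of $\nabla G$ on the restricted space therefore lie inside the unit disk. Lookahead converges linearly from a neighborhood of $(y_0,v_0)$, with the inactive directions staying constant. This proves statement 2. ∎
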